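\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The relaxed maximum principle for forward-backward systems without
variational equations, and a counterexample to its strict version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
S.~Bahlali stated a first-order global maximum principle for decoupled
forward-backward systems with a nonconvex control set and a controlled
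diffusion, for relaxed controls and for strict controls. We give a short proof
of the relaxed principle at full strength, for coefficients of linear growth
with bounded first derivatives in the state. It uses one Lipschitz estimate,
one integration by parts and dominated convergence, and the state is never
differentiated with respect to the control. The strict principle is false, and
we give a counterexample. Our argument proves the strict inequality wherever
the competing control leaves the diffusion coefficient unchanged. For every
bounded drift and diffusion, there is a cost for which the inequality fails
almost everywhere else.
\end{abstract}

\section{Introduction}

This paper is about the controlled forward-backward stochastic differential
equation (FBSDE)
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
dx_t^v=b(t,x_t^v,v_t)\,dt+\sigma(t,x_t^v,v_t)\,dW_t, & x_0^v=x_0,\\[2pt]
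dy_t^v=-f(t,x_t^v,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t, & y_T^v=\varphi(x_T^v),
\end{array}\right.
\end{equation}
and the minimization of the cost
\begin{equation}\label{cost}
J(v)=\E\Big[g(x_T^v)+h(y_0^v)+\int_0^T l(t,x_t^v,y_t^v,z_t^v,v_t)\,dt\Big].
\end{equation}
A strict control $v$ takes its values in a set $U$, which may be nonconvex. A
relaxed control takes its values in the probability measures on $U$, and
$b,\sigma,f,l$ are then averaged against it.

Necessary conditions for such systems go back to Peng \cite{P93}, for convex
$U$, and to Xu \cite{Xu}, for an uncontrolled diffusion. Bahlali \cite{B}
claimed that, with neither restriction, an optimal control minimizes the
first-order Hamiltonian. His principle has a relaxed form
\cite[Theorem 11]{B} and a strict form \cite[Theorem 19]{B}, the second being
deduced from the first.

\emph{We prove the relaxed form in full} (Theorem~\ref{main}). The proof in
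\cite{B} shows that the perturbed states converge, introduces a forward and a
backward variational equation, proves that the difference quotients of $x$,
$y$ and $z$ converge to their solutions, derives a variational inequality, and
then eliminates these solutions by duality. Variational equations are also the
route taken in later work on related models, for instance \cite{AC,SZ}. Here we
pair the adjoint processes with the difference of two states, rather than with
its derivative. This expresses the change in cost exactly, as a change in the
Hamiltonian plus remainders. A Lipschitz estimate and dominated convergence
dispose of the remainders. The variational equations, the convergence proofs
for difference quotients and the variational inequality all disappear. Beyond
elementary stochastic calculus, we use only existence and uniqueness for
Lipschitz SDEs and BSDEs.

\emph{The strict form cannot be proved, because it is false}
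(Example~\ref{cex}). We prove the part of it that is true for every cost
(Theorem~\ref{strict} and Proposition~\ref{sharp}). The same formula for the
cost also settles the sufficient conditions of \cite{B}. The relaxed one needs
a different convexity hypothesis. The strict one holds for bounded
coefficients, which is the setting in which it was stated.

Several ingredients are not ours. Exact formulas for the increment of the cost
go back to Rozonoer \cite{R} in deterministic control. The computation behind
Lemma~\ref{incr} is the one customary in proofs of sufficiency, including that
of \cite[Theorem 12]{B}. The closest stochastic results are the cost estimates
of Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite[Lemma 2.3]{KSS} for forward
equations and of Ji and Xu \cite{JX} for FBSDEs. Both papers assume bounded
second derivatives, take the maximum principle as known, and use the estimate
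to analyse an algorithm. Hu and Ji \cite{HJ}, working under $G$-expectation,
avoid the backward variational equation and keep the forward one. Our point is
that the increment formula yields the necessary condition itself, with first
derivatives and square integrability only.

It is classical that a controlled diffusion calls for a second-order term in
the strict principle; see Peng \cite{P90} and \cite[Chapter 3]{YZ}. For FBSDEs
with twice differentiable coefficients and a recursive cost, the correct
principle is due to Hu \cite{Hu}. K.~Bahlali, M.~Mezerdi and B.~Mezerdi
\cite{BMM} observed that the model with averaged $\sigma$ is not a true
relaxation of the strict one. Example~\ref{cex} exhibits these known phenomena
within the exact hypotheses of \cite{B}.

Section 2 sets up the two problems. Section 3 treats relaxed controls, and the
whole proof of the main theorem is in Sections 3.1 and 3.2. Section 4 treats
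strict controls.

We write $X=(x,y,z)$. A dot is the Euclidean product of vectors or matrices,
$\|\cdot\|$ is the norm of $L^2(\Omega)$, and $C$ is a constant that may change
from line to line. For processes, ``a.e.'' refers to $dt\otimes d\mathcal P$.

\section{Formulation of the problem}

Fix $T>0$, $x_0\in\mathbb R^n$ and a nonempty set $U\subset\mathbb R^r$. The
space $(\Omega,\mathcal F,\mathcal P)$ carries a $d$-dimensional Brownian
motion $W$, and ``progressive'' refers to its augmented filtration. The
variables $x,y,z$ range over $\mathbb R^n,\mathbb R^m,\mathbb R^{m\times d}$.

\subsection{The strict control problem}

\begin{definition}
The set $\cU$ of strict controls consists of the progressive $U$-valued
processes $v$ with $\E\sup_t|v_t|^2<\infty$.
\end{definition}

The following assumption is in force throughout.
\begin{itemize}
\item[(A)] The maps $b,\sigma,f,l,g,h,\varphi$ are Borel and bounded by
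$C(1+|X|+|a|)$, where $a\in U$ is the control variable. They are differentiable
in $X$, with uniformly bounded derivatives.
\end{itemize}
This is assumption (4) of \cite{B} without the continuity of the derivatives,
which we do not need. A strict control is optimal if it minimizes $J$ over
$\cU$.

\subsection{The relaxed model}

Let $\mathbb P(U)$ be the set of Borel probability measures on $U$. Put
$w(t,a)=(|b|+|\sigma|+|f|+|l|)(t,0,a)$ and
$w(t,\nu)=\int_U w(t,a)\,\nu(da)$. The four averages
\[
\psi(t,X,\nu)=\int_U\psi(t,X,a)\,\nu(da),\qquad \psi=b,\sigma,f,l,
\]
exist exactly when $w(t,\nu)<\infty$. They are affine in $\nu$. By dominated
convergence they are differentiable in $X$, with the same bound on the
derivatives as in (A).

\begin{definition}
The set $\cR$ of relaxed controls consists of the progressive
$\mathbb P(U)$-valued processes $q$ with $\E\int_0^T w(t,q_t)^2dt<\infty$. The
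state $X^q$ and the cost $\cJ(q)$ are given by \eqref{state} and \eqref{cost}
with $q_t$ in place of $v_t$.
\end{definition}

\begin{remark}\rm
The integrability condition is automatic if $U$ is bounded, or if
$b,\sigma,f,l$ are bounded. In general it serves to give the relaxed problem a
meaning, and it is tacit in \cite[Remark 5]{B}. We identify $v\in\cU$ with the
process of Dirac masses at $v_t$. Then $\cU\subset\cR$, and $\cJ=J$ on $\cU$.
\end{remark}

We recall the existence theory \cite{PP,YZ}. An SDE or a BSDE has a unique
solution if its coefficients are progressive, uniformly Lipschitz and square
integrable at the origin, and its initial or terminal value is square
integrable. The solution has a square integrable supremum, and the martingale
integrand of a BSDE lies in $L^2(dt\otimes d\mathcal P)$. Solving first for $x$
and then for $(y,z)$, we see that $X^q$ and $\cJ(q)$ are well defined.

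\section{Optimality conditions for relaxed controls}

Fix $\mu\in\cR$, not yet assumed optimal. The Hamiltonian is
\[
\cH(t,X,\nu,k,p,P)=l(t,X,\nu)+p\cdot b(t,x,\nu)+P\cdot\sigma(t,x,\nu)
+k\cdot f(t,X,\nu),
\]
and the adjoint equations of $\mu$ are
\begin{equation}\label{adj}
\left\{
\begin{array}{ll}
dk_t=\cH_y\,dt+\cH_z\,dW_t, & k_0=h_y(y_0^\mu),\\[2pt]
dp_t=-\cH_x\,dt+P_t\,dW_t, & p_T=g_x(x_T^\mu)+\varphi_x(x_T^\mu)^{\top}k_T,
\end{array}\right.
\end{equation}
with the derivatives of $\cH$ evaluated at $(t,X_t^\mu,\mu_t,k_t,p_t,P_t)$. The
first line is a linear SDE for $k$ alone. Once $k$ is known, the second is a
linear BSDE. Both are Lipschitz, so \eqref{adj} has a unique solution
$(k,p,P)$, with the integrability recalled above. We freeze this solution and
define the random functions
\[
\cH_t(X,\nu)=\cH(t,X,\nu,k_t,p_t,P_t),\qquad G(x)=g(x)+k_T\cdot\varphi(x).
\]
Then $p_T=\nabla G(x_T^\mu)$. With $\nabla$ the gradient in the state, (A)
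gives
\begin{equation}\label{K}
|\nabla\cH_t(X,\nu)|\le K_t:=C(1+|k_t|+|p_t|+|P_t|),\qquad
|\nabla G(x)|\le C(1+|k_T|).
\end{equation}
Both bounds are square integrable.

\subsection{Preliminary results}

For $q\in\cR$, write $\Delta X=X^q-X^\mu$. For $\psi=b,\sigma,f,l$, write
\begin{align*}
\Delta\psi_t&=\psi(t,X_t^q,q_t)-\psi(t,X_t^\mu,\mu_t),\\
\delta\psi_t&=\psi(t,X_t^\mu,q_t)-\psi(t,X_t^\mu,\mu_t).
\end{align*}
Define $\Delta\cH_t$ and $\delta\cH_t$ in the same way from the function
$\cH_t$. We measure the size of the perturbation by the finite number
\[
\varepsilon(q)=\int_0^T\big(\|\delta b_t\|+\|\delta f_t\|\big)dt
+\Big(\int_0^T\|\delta\sigma_t\|^2dt\Big)^{1/2}.
\]
The first lemma is the standard Lipschitz estimate.

\begin{lemma}\label{lip}
For every $q\in\cR$,
\[
\sup_t\|\Delta x_t\|^2+\sup_t\|\Delta y_t\|^2+\int_0^T\|\Delta z_t\|^2dt
\le C\varepsilon(q)^2 .
\]
\end{lemma}

\begin{proof}
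Let $\varepsilon=\varepsilon(q)$, $M=\sup_t\|\Delta x_t\|$ and
$M'=\sup_t\|\Delta y_t\|$. All three are finite. We have
$|\Delta\psi|\le C|\Delta x|+|\delta\psi|$ for $\psi=b,\sigma$, so It\^o's
formula gives
\[
\|\Delta x_t\|^2=\E\int_0^t\big(2\Delta x_s\cdot\Delta b_s+|\Delta\sigma_s|^2\big)ds
\le C\int_0^t\|\Delta x_s\|^2ds+2M\varepsilon+2\varepsilon^2 .
\]
By Gronwall's lemma $M^2\le C(M\varepsilon+\varepsilon^2)$, hence
$M\le C\varepsilon$. Next, $|\Delta y_T|\le C|\Delta x_T|$ and
$|\Delta f|\le C|\Delta X|+|\delta f|$. It\^o's formula and Young's inequality
give
\begin{align*}
\|\Delta y_t\|^2&+\int_t^T\|\Delta z_s\|^2ds
=\|\Delta y_T\|^2+2\E\int_t^T\Delta y_s\cdot\Delta f_s\,ds\\
&\le CM^2+C\int_t^T\|\Delta y_s\|^2ds+\frac12\int_t^T\|\Delta z_s\|^2ds
+2M'\varepsilon .
\end{align*}
By Gronwall's lemma $(M')^2\le C(\varepsilon^2+M'\varepsilon)$, hence
$M'\le C\varepsilon$. Taking $t=0$ then bounds $\Delta z$.
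\end{proof}

For a differentiable function $F$, denote its Taylor remainder by
\[
R_F(\xi,\eta)=F(\eta)-F(\xi)-\nabla F(\xi)\cdot(\eta-\xi).
\]

\begin{lemma}[Increment formula]\label{incr}
For every $q\in\cR$,
\begin{equation}\label{id}
\begin{split}
\cJ(q)-\cJ(\mu)={}&\E\big[R_G(x_T^\mu,x_T^q)+R_h(y_0^\mu,y_0^q)\big]\\
&+\E\int_0^T\big[\Delta\cH_t-\nabla\cH_t(X_t^\mu,\mu_t)\cdot\Delta X_t\big]dt .
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Apply It\^o's formula to $p_t\cdot\Delta x_t-k_t\cdot\Delta y_t$. Each
stochastic integrand is the product of a process with square integrable
supremum and a process in $L^2(dt\otimes d\mathcal P)$. The stochastic
integrals therefore have mean zero, by the Burkholder--Davis--Gundy inequality.
Since $\Delta x_0=0$, we obtain
\begin{align*}
&\E\big[p_T\cdot\Delta x_T-k_T\cdot\Delta y_T+k_0\cdot\Delta y_0\big]\\
&\quad=\E\int_0^T\big[p_t\cdot\Delta b_t+P_t\cdot\Delta\sigma_t+k_t\cdot\Delta f_t
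-\nabla\cH_t(X_t^\mu,\mu_t)\cdot\Delta X_t\big]dt .
\end{align*}
Now $p_T=\nabla G(x_T^\mu)$, $k_0=\nabla h(y_0^\mu)$ and
$\Delta y_T=\varphi(x_T^q)-\varphi(x_T^\mu)$. So the bracket on the left equals
\[
g(x_T^q)-g(x_T^\mu)+h(y_0^q)-h(y_0^\mu)-R_G(x_T^\mu,x_T^q)-R_h(y_0^\mu,y_0^q).
\]
Adding $\E\int_0^T\Delta l_t\,dt$ to both sides gives \eqref{id}.
\end{proof}

\begin{lemma}\label{exp}
Let $q\in\cR$, and let $\alpha^j$, $j\ge1$, be progressive $[0,1]$-valued
processes tending to $0$ in measure. Put $q^j=\mu+\alpha^j(q-\mu)\in\cR$. If
$\varepsilon(q^j)=O(1/j)$, then
\[
\cJ(q^j)-\cJ(\mu)=\E\int_0^T\alpha_t^j\,\delta\cH_t\,dt+o(1/j),
\]
where $\delta\cH_t=\cH_t(X_t^\mu,q_t)-\cH_t(X_t^\mu,\mu_t)$.
\end{lemma}

\begin{proof}
Let $X^j$ be the state of $q^j$, and put
$D_t=\cH_t(\cdot,q_t)-\cH_t(\cdot,\mu_t)$. Since $\cH_t$ is affine in the
measure, the integrand in \eqref{id} for $q^j$ is
\[
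\alpha_t^j\,\delta\cH_t+\alpha_t^j\big[D_t(X_t^j)-D_t(X_t^\mu)\big]
+R_{\cH_t(\cdot,\mu_t)}(X_t^\mu,X_t^j).
\]
We must estimate the last two terms, together with $R_G$ and $R_h$. Write the
absolute value of each of these four terms as $r_j|e_j|$. Here $e_j$ is the
relevant increment $X^j-X^\mu$, $x_T^j-x_T^\mu$ or $y_0^j-y_0^\mu$, and $r_j=0$
where $e_j=0$. The underlying measure is $dt\otimes d\mathcal P$ for the first
two terms and $\mathcal P$ for the others. By Lemma~\ref{lip}, $e_j$ is
$O(1/j)$ in $L^2$.

By \eqref{K} and the mean value theorem, $r_j$ is bounded by $2K_t$,
$C(1+|k_T|)$ or $C$, hence by a fixed element of $L^2$. Moreover $r_j\to0$ in
measure. For the term containing $D_t$, this holds because
$r_j\le2K_t\alpha_t^j$. In each of the three remainders, the function and the
base point do not depend on $j$. So, by differentiability, $r_j\to0$ almost
everywhere along any subsequence on which $e_j\to0$ almost everywhere, and
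every subsequence contains such a subsequence.

By dominated convergence, $r_j\to0$ in $L^2$. By the Cauchy--Schwarz
inequality, the integral of $r_j|e_j|$ is $o(1/j)$.
\end{proof}

\subsection{Necessary optimality conditions for relaxed controls}

\begin{theorem}[Relaxed maximum principle]\label{main}
Assume {\rm(A)}. Let $\mu$ minimize $\cJ$ over $\cR$, and let $(k,p,P)$ be the
unique solution of \eqref{adj}. Let $q$ be any element of $\mathbb P(U)$, or
any progressive $\mathbb P(U)$-valued process. Then
\begin{equation}\label{mp}
\cH(t,X_t^\mu,\mu_t,k_t,p_t,P_t)\le\cH(t,X_t^\mu,q_t,k_t,p_t,P_t)
\end{equation}
a.e.\ on the set where the right-hand side is defined, that is, where
$w(t,q_t)<\infty$. If $b,\sigma,f,l$ are continuous in $a$, one exceptional set
serves for all $q$.
\end{theorem}

\begin{proof}
First let $q\in\cR$, and put $A=\{\delta\cH<0\}$. Take
$\alpha^j=\mathbf 1_A/j$ in Lemma~\ref{exp}. This is allowed, because the
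coefficients are affine in the measure and so
$\varepsilon(q^j)\le\varepsilon(q)/j$. By optimality,
\[
0\le j\big(\cJ(q^j)-\cJ(\mu)\big)\longrightarrow
\E\int_0^T\mathbf 1_A\,\delta\cH_t\,dt .
\]
Hence $A$ is negligible, which is \eqref{mp}.

For general $q$, apply this to the element of $\cR$ equal to $q$ on
$\{w(t,q_t)\le N\}$ and to $\mu$ elsewhere, for $N=1,2,\dots$. For the last
assertion, apply \eqref{mp} to the Dirac masses at the points of a countable
dense subset of $U$. Outside one null set, continuity extends it to every
$a\in U$, and we integrate in $a$.
\end{proof}

\subsection{Sufficient optimality conditions for relaxed controls}

Theorem 12 of \cite{B} asserts that \eqref{mp} implies optimality when $y_T$ is
prescribed and $g$, $h$ and $X\mapsto\cH$ are convex. These hypotheses are not
enough.

\begin{example}\rm
Take $n=m=d=1$, $T=3$, $x_0=0$, $U=\{0,1\}$, $b=a$, $l=a(1-x)$ and
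$\sigma=f=g=h=\varphi=0$. Then $\cH$ is affine in $X$. For the control
$\mu\equiv0$, the state and the adjoint processes vanish. So
$\cH_t(X_t^\mu,\nu)=\nu(\{1\})$, and \eqref{mp} holds. Yet $J(0)=0$, while
$J(1)=\int_0^3(1-t)\,dt=-3/2$.
\end{example}

The usual remedy is Arrow's condition \cite{AK} on the minimized Hamiltonian
$\cH_t^*(X)=\inf_{a\in U}\cH_t(X,a)$.

\begin{theorem}
Assume {\rm(A)}, and let $\mu\in\cR$. Suppose that $h$ is convex and $G$ is
a.s.\ convex. Suppose also that, a.e., $\cH_t^*$ is convex and
$\cH_t(X_t^\mu,\mu_t)=\cH_t^*(X_t^\mu)$. Then $\mu$ minimizes $\cJ$ over $\cR$.
\end{theorem}

\begin{proof}
The convex function $\cH_t^*$ is finite at $X_t^\mu$, hence everywhere by
\eqref{K}, so it has a subgradient at $X_t^\mu$. It touches the differentiable
function $\cH_t(\cdot,\mu_t)$ from below at that point, so the subgradient is
$\nabla\cH_t(X_t^\mu,\mu_t)$. Therefore, for $q\in\cR$,
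\[
\cH_t(X_t^q,q_t)\ge\cH_t^*(X_t^q)\ge
\cH_t(X_t^\mu,\mu_t)+\nabla\cH_t(X_t^\mu,\mu_t)\cdot\Delta X_t .
\]
Thus both brackets in \eqref{id} are nonnegative.
\end{proof}

\section{Optimality conditions for strict controls}

We now use the notation of Section 3 with $\mu=u\in\cU$ and $q=v\in\cU$. The
strict form of \eqref{mp} is
\begin{equation}\label{smp}
\cH_t(X_t^u,u_t)\le\cH_t(X_t^u,v_t).
\end{equation}

\subsection{Necessary optimality conditions for strict controls}

Theorem 19 of \cite{B} asserts that an optimal strict control satisfies
\eqref{smp} a.e.\ for every $v$, provided that $U$ is compact and
$b,\sigma,f,l$ are bounded. The following example has smooth data and meets all
its hypotheses.

\begin{example}\label{cex}\rm
Take $n=m=d=1$, $x_0=0$, $U=\{0,1\}$, $b=f=h=\varphi=0$ and
\[
\sigma=a,\qquad g(x)=-4\cos x,\qquad l=a^2(1-2\cos x).
\]
It\^o's formula gives $\E g(x_T^v)=-4+\E\int_0^T2v_t^2\cos x_t^v\,dt$, so
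\[
J(v)=-4+\E\int_0^Tv_t^2\,dt .
\]
The unique optimal strict control is $u\equiv0$. Its state is zero, and
$(k,p,P)=0$ solves \eqref{adj}. Hence $\cH_t(X_t^u,a)=-a^2$, and \eqref{smp}
fails for $v\equiv1$ at every $(t,\omega)$. The same computation works for
$U=[-1,1]$.
\end{example}

\begin{remark}\rm
By Theorem~\ref{main}, this $u$ is not optimal in $\cR$. The relaxed infimum is
therefore smaller than the strict one, contrary to \cite[Lemma 16]{B}. The
error originates in \cite[Lemma 14]{B}, where convergence of the integrals over
every Borel set is taken to imply convergence almost everywhere. The Rademacher
functions show that it does not; compare \cite{BMM}.
\end{remark}

Lemma~\ref{exp} gives what remains true. When $\sigma$ does not depend on the
control, the result is a principle of the type found by Xu \cite{Xu}.

\begin{theorem}\label{strict}
Assume {\rm(A)}, and let $u$ minimize $J$ over $\cU$. For every $v\in\cU$,
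inequality \eqref{smp} holds a.e.\ on the set where
$\sigma(t,x_t^u,v_t)=\sigma(t,x_t^u,u_t)$.
\end{theorem}

\begin{proof}
Fix an integer $N$, and put
\[
A=\{\delta\cH<0,\ \delta\sigma=0,\ |\delta b|+|\delta f|\le N\},\qquad
c=-\E\int_0^T\mathbf 1_A\,\delta\cH_t\,dt\ge0 .
\]
Divide $[0,T]$ into $j$ equal intervals. One of them, say $I_j$, satisfies
$\E\int_{I_j}\mathbf 1_A\,\delta\cH_t\,dt\le-c/j$; this device is taken from
\cite[Lemma 3.2]{KSS}. Let $\alpha^j=\mathbf 1_A\mathbf 1_{I_j}$. Since
$\alpha^j$ takes only the values $0$ and $1$, the control $q^j$ of
Lemma~\ref{exp} is strict. Since $\delta\sigma=0$ on $A$, we have
$\varepsilon(q^j)\le2NT/j$. Hence
\[
0\le J(q^j)-J(u)\le-c/j+o(1/j).
\]
So $c=0$, and $A$ is negligible for every $N$.
\end{proof}

The set in Theorem~\ref{strict} cannot be enlarged, whatever the bounded drift
and diffusion may be.

\begin{proposition}\label{sharp}
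Let $b,\sigma,f,\varphi$ satisfy {\rm(A)}, with $b$ and $\sigma$ bounded. There
are $g,h,l$ satisfying {\rm(A)}, with $l$ bounded, such that every $u\in\cU$ is
optimal and, for all $u,v\in\cU$, inequality \eqref{smp} fails a.e.\ on the set
where $\sigma(t,x_t^u,v_t)\ne\sigma(t,x_t^u,u_t)$.
\end{proposition}

\begin{proof}
Let $g(x)=(1+|x|^2)^{1/2}$. Its derivatives of orders one to three are bounded,
and $g_{xx}$ is positive definite. Take $h=0$ and $l(t,x,a)=-L_t^ag(x)$, where
\[
L_t^aF=b(t,\cdot,a)\cdot F_x
+\tfrac12\tr\big(\sigma(t,\cdot,a)^{\top}F_{xx}\,\sigma(t,\cdot,a)\big).
\]
Then (A) holds and $l$ is bounded. By It\^o's formula, $J(u)=g(x_0)$ for every
$u\in\cU$.

Fix $u$. Since $h_y$, $l_y$ and $l_z$ vanish, $k=0$. Put $p_t=g_x(x_t^u)$ and
$P_t=g_{xx}(x_t^u)\sigma(t,x_t^u,u_t)$. With this choice, the terms of $\cH_x$
that contain $b_x$ or $\sigma_x$ cancel, leaving
$\cH_x=-(L_t^{u_t}g_x)(x_t^u)$. It\^o's formula for $g_x(x_t^u)$ now shows that
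$(0,p,P)$ solves \eqref{adj}. Substituting it in $\cH$ and completing the
square, we find
\[
\delta\cH_t=-\tfrac12\tr\big(\delta\sigma_t^{\top}g_{xx}(x_t^u)\,
\delta\sigma_t\big),
\]
which is negative wherever $\delta\sigma_t\ne0$.
\end{proof}

\subsection{Sufficient optimality conditions for strict controls}

The last statement is \cite[Theorem 20]{B}. We include the boundedness that is
a standing hypothesis there, and the convexity of $h$ that its proof uses.

\begin{theorem}
Assume {\rm(A)}, with $b,\sigma,f,l$ bounded, and replace the terminal
condition by $y_T=\xi$ for a fixed $\xi\in L^2(\mathcal F_T)$. Suppose that
$g$, $h$ and $X\mapsto\cH$ are convex. If $u\in\cU$ satisfies \eqref{smp}
a.e.\ for every $v\in\cU$, then $u$ minimizes $J$ over $\cU$.
\end{theorem}

\begin{proof}
Lemma~\ref{incr} holds, with the same proof, for the convex function
$G=g+k_T\cdot\xi$. For fixed $(t,\omega,a)$, the function
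$X\mapsto\cH_t(X,a)$ is convex and bounded, hence constant. The integrand in
\eqref{id} therefore equals $\delta\cH_t\ge0$. The remainders $R_G$ and $R_h$
are nonnegative by convexity.
\end{proof}

\end{document}
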